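\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\allowdisplaybreaks

\begin{document}
\title{Batch HetDAPAC: An Unbounded Gain from the Central Server in Attribute-Based Private Access Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In heterogeneous distributed attribute-based private access control (HetDAPAC), each of $D$ dedicated servers verifies one sensitive attribute with $K$ possible values, and a central server verifies the public attributes. Meel and Ulukus showed that the central server lets a user retrieve one record at rate $\frac{1}{K+1}$, compared with the earlier rate $\frac{1}{2K}$. We study a user who retrieves $M$ records at once, while each dedicated server learns only the set of values that its own attribute takes in this batch. In symmetric private information retrieval, batching does not change the capacity. Here it changes the order of the capacity. For all $D\geq2$ and $M\leq K^D$, we prove that the capacity lies between $\frac{M^{1/D}}{2K}$ and $\frac{4M^{1/D}}{K}$. For $D\geq3$ and $M<K^D$, we determine the entire trade-off between rate and load ratio, up to a factor that depends only on $D$. In particular, for $D\geq 3$ and $M\leq K$, the capacity is at most $\frac1K$ if nothing is downloaded from the central server. Finally, we consider batches whose records differ in every sensitive attribute. For $M,D\leq K/4$, their capacity is $\Theta(M/K)$ with the central server and $\Theta(\sqrt M/K)$ without it. The central server can therefore improve the capacity by a factor of order $\sqrt K$. Our schemes are linear, and our converse bounds apply to all schemes, linear or not.
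\end{abstract}

\section{Introduction}
Attribute-based encryption \cite{SW} ties access to data to the attributes of a user. Its multi-authority form \cite{Chase} divides the verification of these attributes among several parties. Jafarpisheh, Mirmohseni and Maddah-Ali \cite{JMM} gave an information-theoretic model for this setting, called distributed attribute-based private access control (DAPAC). Every attribute vector indexes one record. Each server verifies one attribute, answers using only the records that match it, and must learn nothing about the other attributes. For attributes with $K$ values, their scheme has rate $\frac1{2K}$. Meel and Ulukus \cite{MU} added a central server for the attributes that are not sensitive. Their HetDAPAC schemes achieve rate $\frac1{K+1}$, and rate $\frac{D+1}{2KD}$ with nearly balanced downloads, where $D$ is the number of sensitive attributes. They left open both upper bounds on the capacity and the optimal trade-off between rate and load ratio.

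Both papers retrieve a single record. A user with several credentials per attribute is entitled to many records, and so is a gateway acting for a group of users. In private information retrieval (PIR) \cite{CGKS,SJpir} from $N\geq2$ replicated databases, fetching several messages jointly helps by at most a factor of two \cite{BU}. In symmetric PIR (SPIR) \cite{GIKM,SJspir}, it does not help at all: Wang, Banawan and Ulukus \cite{WBU} showed that the capacity remains $1-\frac1N$ unless the whole database is requested. Issa and Heidarzadeh \cite{IH} extended that analysis to structured demand sets. HetDAPAC also requires database secrecy, so one might expect the same behavior. However, the first scheme of \cite{MU} has slack that SPIR lacks. The central server sends one linear combination for each of the $K$ values of an attribute, and the user discards all but one of them. We ask how much of this download a batch can use.

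\textbf{Our contributions:} We consider batches of $M$ records that share the public attributes. As in \cite{MU}, the servers do not collude, the user follows the protocol, and only the download is counted.

First, we show that the capacity is $\Theta(M^{1/D}/K)$, with absolute constants, for all $D\geq 2$ and $M\leq K^D$. When $M^{1/D}$ is an integer, the optimal download per record is $K/M^{1/D}$, up to an additive term of at most $D$. Thus batching improves the rate of \cite{MU} by a polynomial factor, and we identify its exponent.

Second, for $D\geq3$ and $M<K^D$, we determine the capacity at every load ratio up to a factor $O(D^2)$. This needs a new scheme for pairs of dedicated servers, in which $2Kr$ downloaded symbols carry up to $r^2$ desired ones. For $M\leq K$, the dedicated servers alone cannot exceed rate $\frac1K$, so the gain from batching depends on the central server.

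Third, we consider batches whose records differ in every sensitive attribute. For $M,D\leq K/4$, the capacity is $\Theta(M/K)$ with the central server and $\Theta(\sqrt M/K)$ without it. When $M=\lfloor K/4\rfloor$, the first rate is a constant, while the second vanishes as $K$ grows.

Our schemes build on the interference cancellation of \cite{JMM,MU}, which descends from \cite{CGKS,GIKM}. Spreading requests by a matching argument is familiar from batch codes \cite{IKOS,PSW}. Our first converse is a telescoping argument, in the spirit of the PIR converse \cite{SJpir} and the acyclic bound of index coding \cite{BBJK}. To our knowledge, batch retrieval has not been studied for DAPAC or HetDAPAC.

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Sections~\ref{sec:one}, \ref{sec:two} and \ref{sec:three} prove the three theorems, and Section~\ref{sec:end} lists open questions.

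\section{Background and System Model}\label{sec:model}
\subsection{DAPAC and HetDAPAC Systems}
An $(N,D,K)$ HetDAPAC system \cite{MU} has $N$ attributes, each with $K\geq2$ values. Dedicated server $n\in[D]=\{1,\ldots,D\}$ verifies attribute $n$. The central server, numbered $D+1$, verifies the other $N-D$ attributes and announces them to all servers. We fix these public attributes, so that the relevant records are $W_v$, $v\in[K]^D$. They are independent and uniform on $\F_q^L$. The servers share common randomness $S$, independent of the records and unknown to the user. If nothing is downloaded from the central server, the system is the $(D,K)$ DAPAC system of \cite{JMM}.

We assume $D\geq2$ throughout and measure entropy in $q$-ary units. For $T\subseteq[K]^D$, we write $W_T=(W_v)_{v\in T}$, $T^c=[K]^D\setminus T$, and $T_n=\{v_n:v\in T\}$.

\subsection{Batch HetDAPAC System}
A \emph{batch} is a set $B\subseteq[K]^D$ of $M$ attribute vectors, where $M$ is public. The user is entitled to $W_B$.

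\subsubsection{Verification Phase}
Server $n\in[D]$ verifies and learns the set $B_n$. It then opens the records that match a verified value, namely those indexed by
\begin{align}
\U_n=\U_n(B)=\{v\in[K]^D:v_n\in B_n\}.
\end{align}
The central server opens all $K^D$ records and learns nothing about $B$.

\subsubsection{Message Retrieval Phase}
The user generates queries $Q=(Q_1,\ldots,Q_{D+1})$, independent of the records and of $S$. The answer $A_n$ of server $n\in[D]$ is a fixed function of $(B_n,Q_n,W_{\U_n},S)$. The answer $A_{D+1}$ is a fixed function of $Q_{D+1}$, all records, and $S$. With $A=(A_1,\ldots,A_{D+1})$, a scheme is \emph{feasible} if, for every batch $B$,
\begin{align}
\text{[Correctness]}\quad&H(W_B\mid Q,A)=0,\label{eq:corr}\\
\text{[Database Secrecy]}\quad&I(W_{B^c};Q,A)=0,\label{eq:sec}
\end{align}
and if it has \emph{attribute privacy}. This means that the law of $Q_n$ depends on $B$ only through $B_n$ for $n\in[D]$, and that the law of $Q_{D+1}$ does not depend on $B$. For $M=1$, this is the model of \cite{MU}.

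A pair $(d,d_c)$ is \emph{achievable} if, for every $\epsilon>0$, there is a feasible scheme, for some $L$, with dedicated answers of at most $(d+\epsilon)L$ symbols each and a central answer of at most $(d_c+\epsilon)L$ symbols. Shorter answers are padded with zeros. The rate and the load ratio of the pair are
\begin{align}
R=\frac{M}{Dd+d_c},\qquad \ell=\frac{d}{d_c}\in(0,\infty].
\end{align}
The capacity $C$ is the supremum of $R$ over achievable pairs, and $C(\ell)$ is the supremum over those with load ratio $\ell$. Thus $C(\infty)$ is the capacity without a central download. Our converse inequalities are linear in $(d,d_c)$, so we omit $\epsilon$ when proving them.

A batch is \emph{scattered} if $|B_n|=M$ for every $n\in[D]$. We write $C_{\rm sc}$ and $C_{\rm sc}(\ell)$ for the capacities when all requirements are imposed on scattered batches only.

\section{Results}\label{sec:results}
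\begin{theorem}\label{thm1}
Let $D\geq2$, $1\leq M\leq K^D$ and $\tau=M^{1/D}$. Then
\begin{align}\label{eq:thm1}
\left\lfloor\frac{K}{\lceil\tau\rceil}\right\rfloor\;\leq\;\frac1C\;\leq\;\min\left\{\frac{K-D+1}{\tau}+D,\ \frac{2K}{\tau}\right\}.
\end{align}
In particular, $\frac{\tau}{2K}\leq C\leq\frac{4\tau}{K}$. If $\tau$ is an integer, then $\frac K\tau-1\leq\frac1C\leq\frac K\tau+D$.
\end{theorem}

\begin{remark}
For $M=1$, the bounds read $K\leq 1/C\leq K+1$, and our scheme has the rate of the first scheme of \cite{MU}. A large improvement on that rate therefore requires a batch. For fixed $D$ and $M=\tau^D$ with integer $\tau$, the best improvement factor tends to $\tau$ as $K\to\infty$.
\end{remark}

\begin{theorem}\label{thm2}
Let $D\geq3$, $1\leq M<K^D$ and $\ell\in(0,\infty]$. Put $\bar\ell=\max\{1,\ell\}$ and
\begin{align}\label{eq:sigma}
\sigma=\max\left\{1,\ \left(\frac MK\right)^{\frac1{D-1}},\ \left(\frac M{\bar\ell}\right)^{\frac1D}\right\}.
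\end{align}
Then
\begin{align}\label{eq:thm2}
\frac{1}{100D(D+1)}\min\left\{\ell,\frac\sigma K\right\}\;\leq\;C(\ell)\;\leq\;\min\left\{D\ell,\frac{8\sigma}K\right\}.
\end{align}
If $M\leq K$, then also $\frac1{2K}\leq C(\infty)\leq\frac1K$.
\end{theorem}

\begin{remark}
For $M\leq K$, the trade-off has four regimes. Up to factors depending only on $D$,
\begin{align*}
C(\ell)\asymp
\begin{cases}
\ell,&\ell\leq M^{1/D}/K,\\
M^{1/D}/K,&M^{1/D}/K\leq\ell\leq1,\\
(M/\ell)^{1/D}/K,&1\leq\ell\leq M,\\
1/K,&\ell\geq M.
\end{cases}
\end{align*}
Hence, balancing the downloads does not affect the order of the capacity. Removing the central download reduces the capacity by a factor of at least $M^{1/D}/2$.
\end{remark}

\begin{theorem}\label{thm3}
Let $D\geq2$ and $\max\{M,D\}\leq K/4$. For scattered batches, the pairs $(d,d_c)=(M/D,K)$ and $(d,d_c)=(2K\lceil\sqrt M\rceil/D,0)$ are achievable, and every achievable pair satisfies
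\begin{align}\label{eq:thm3}
8d_c+\frac{12Dd}{\sqrt M}\geq K.
\end{align}
Moreover,
\begin{align}\label{eq:thm3cap}
\frac{M}{K+M}\leq C_{\rm sc}\leq\frac{M}{K-M},\qquad
\frac{\sqrt M}{4K}\leq C_{\rm sc}(\infty)\leq\frac{12\sqrt M}{K}.
\end{align}
\end{theorem}

\begin{remark}
Under these assumptions, $C_{\rm sc}/C_{\rm sc}(\infty)$ lies between $\sqrt M/15$ and $6\sqrt M$, independently of $D$. For $M=\lfloor K/4\rfloor$, it is of order $\sqrt K$. The corresponding gain in \cite{MU} is $\frac{2K}{K+1}<2$.
\end{remark}

\section{Proof of Theorem \ref{thm1}: Proposed Scheme 1 and Converse}\label{sec:one}
We begin with the smallest case in which the scheme saves central download.

\begin{example}
Let $D=2$ and $M=4$, and arrange the records in a $K\times K$ array. The central server sends one masked random combination of each row and of each column. Server 1 can then deliver one record from each row that it has verified, and server 2 one record from each column. If $B=\{1,2\}^2$, the user obtains $W_{11}$ from row 1, $W_{12}$ from column 2, $W_{22}$ from row 2, and $W_{21}$ from column 1. Any four records can be assigned to distinct lines in this way, so the central server's task is the same for every batch. The scheme below downloads $2K+6$ symbols per four desired symbols. Four runs of the first scheme of \cite{MU} download $4K+4$.
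\end{example}

\subsection{Proposed Scheme 1}
Let $\F$ be a sufficiently large extension of $\F_q$. We view each record as a vector of $J$ sub-packets, $W_v\in\F^J$. The scheme consists of parallel \emph{rounds}, each with fresh coefficients and fresh common randomness.

\subsubsection{Query Construction}
A \emph{central round for attribute $n$} has one \emph{slot} for each $k\in B_n$. Slot $k$ may be left empty, or loaded with one sub-packet of one record $u\in B$ with $u_n=k$. The user draws independent uniform vectors $h_v\in\F^J$, $v\in[K]^D$. It forms $h'$ from $h$ by adding the unit vector $e_j$ to $h_u$ whenever sub-packet $j$ of $W_u$ is loaded in this round. It sends $h$ to the central server and $(h'_v)_{v\in\U_n}$ to server $n$.

We use $\Lambda=\lceil JM^{1-1/D}/D\rceil$ central rounds for each attribute, where $J$ is a large multiple of $D$. By Hall's theorem, all $MJ$ desired sub-packets can be loaded into distinct slots if the following condition holds:
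\begin{align}\label{eq:hall}
\text{for every nonempty $B'\subseteq B$, at least $J|B'|$ slots accept some record of $B'$.}
\end{align}
The number of such slots is $\Lambda\sum_n|B'_n|$. Since $|B'|\leq\prod_n|B'_n|$, the inequality of arithmetic and geometric means gives
\begin{align}
\Lambda\sum_{n=1}^D|B'_n|\geq\Lambda D|B'|^{1/D}\geq JM^{1-1/D}|B'|^{1/D}\geq J|B'|.
\end{align}

We can also ensure that every round has a loaded slot. Any sub-packet fits in any round, and $D\Lambda\leq MJ$, so we may start by loading one sub-packet in each round. We complete this matching by augmenting paths, which never empty a slot. Each dedicated server then has at least $\Lambda$ loaded slots, and hence at most $c=MJ-(D-1)\Lambda$.

\subsubsection{Answer Generation}
In each round, the servers use independent uniform masks $S_1,\ldots,S_K\in\F$. Define
\begin{align}
y_k=\sum_{v:v_n=k}h_v^TW_v+S_k,\qquad y'_k=\sum_{v:v_n=k}{h'_v}^TW_v+S_k.
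\end{align}
The central server returns $y_k$ for all $k\in[K]$. Server $n$ computes $y'_k$ for $k\in B_n$, which involves only $W_{\U_n}$. Over all its rounds, it obtains at most $K\Lambda$ symbols. In the \emph{uncompressed} version, it returns all of them. In the \emph{compressed} version, it returns their product with a fixed Vandermonde matrix that has $c$ rows and distinct evaluation points.

\paragraph{Correctness} The difference $y'_k-y_k$ is the sub-packet loaded in slot $k$, or zero if the slot is empty. In the compressed version, the user computes the Vandermonde image of the vector of these differences. That vector is supported on at most $c$ known positions, and the corresponding columns are linearly independent, so the user recovers it.

\paragraph{Attribute Privacy} The list of rounds does not depend on $B$. Both $h$ and $h'$ are uniform, and no server receives both in the same round. Each server therefore sees independent uniform coefficients for the records that it has opened.

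\paragraph{Database Secrecy} Let $y$ collect the symbols $y_k$ of all rounds. Each has its own mask, so $y$ is uniform and independent of the queries and all records. The answers are functions of $(Q,y,W_B)$. Hence $I(W_{B^c};Q,A)\leq I(W_{B^c};Q,y,W_B)=0$.

Letting $J\to\infty$, we obtain the achievable pairs
\begin{align}\label{eq:pairs1}
d_c=\frac{KM}{\tau},\qquad d=\frac{KM}{D\tau}\quad\text{or}\quad d=M-\frac{(D-1)M}{D\tau}.
\end{align}
They give the upper bound on $1/C$ in \eqref{eq:thm1}.

\subsection{Converse}
A \emph{relabeling} $\pi=(\pi_1,\ldots,\pi_D)$ permutes the values of each attribute separately. In this subsection, we fix a scheme that is feasible for a family of batches closed under relabelings. The family of all batches and the family of scattered batches both qualify.

For a batch $B$, a server $n\in[D+1]$ and a set $T\subseteq[K]^D$, let
\begin{align}\label{eq:f}
f_n^B(T)=H(A_n\mid Q,S,W_{T^c})=H(A_n\mid Q_n,S,W_{T^c}).
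\end{align}
The two expressions agree because $Q$ is independent of the records and of $S$. Average over a uniformly random relabeling, and put
\begin{align}
g_n^B(T)=\frac1L\,\E_\pi f_n^{\pi B}(\pi T).
\end{align}
For either function, we use the increment notation $g(U\mid T)=g(U\cup T)-g(T)$. The following properties hold.
\begin{itemize}
\item[(P1)] $g_n^B$ is nondecreasing and submodular, and $g_n^B(\emptyset)=0$. It is at most $d$ for $n\leq D$, and at most $d_c$ for $n=D+1$.
\item[(P2)] $g_n^B(T)=g_n^B(T\cap\U_n(B))$ for $n\leq D$.
\item[(P3)] $g_n^B$ depends on $B$ only through $B_n$ for $n\leq D$, and $g_{D+1}^B$ does not depend on $B$.
\item[(P4)] $g_n^{\pi B}(\pi T)=g_n^B(T)$ for every relabeling $\pi$.
\end{itemize}
For (P1), note that when $u\notin T$,
\begin{align*}
f_n^B(\{u\}\mid T)=L-H(W_u\mid A_n,Q,S,W_{(T\cup\{u\})^c}).
\end{align*}
This is nonnegative, and it does not increase as $T$ grows. Property (P2) holds because $A_n$ uses only $W_{\U_n}$. Property (P3) follows from attribute privacy and \eqref{eq:f}, and (P4) follows from the averaging.

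A \emph{box} is a product of subsets of $[K]$, called its sides. By (P3) and (P4), for $n\leq D$, the value of $g_n^B$ on a box with $n$th side $B_n$ depends only on $|B_n|$ and the sizes of the other sides. Similarly, the value of $g_{D+1}^B$ on a box depends only on the sizes of its sides.

\begin{lemma}\label{lem:level}
Let $B\subseteq T$. Put $Y_n=\U_{n+1}\cup\cdots\cup\U_D$ for $0\leq n<D$, and $Y_D=B$. Then
\begin{align}
M\leq g^B_{D+1}(T)-g^B_{D+1}(T\setminus Y_0)+\sum_{n=1}^D\left[g_n^B(T)-g_n^B(T\setminus Y_n)\right].
\end{align}
\end{lemma}
\begin{proof}
Let $Z=(Q,S,W_{T^c})$. By \eqref{eq:corr}, $ML=I(W_B;A\mid Z)$. Expand this by the chain rule in the order $A_D,\ldots,A_1,A_{D+1}$. Given $Z$, the tuple $(W_B,A_{n+1},\ldots,A_D)$ is a function of $W_{T\cap Y_n}$. Thus, for $1\leq n\leq D$,
\begin{align*}
I(W_B;A_n\mid A_{n+1},\ldots,A_D,Z)\leq I(W_{T\cap Y_n};A_n\mid Z)=f_n^B(T)-f_n^B(T\setminus Y_n).
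\end{align*}
The term of $A_{D+1}$ is bounded in the same way, using $Y_0$. Apply the resulting inequality to $(\pi B,\pi T)$ and average over $\pi$.
\end{proof}

We now move a compact batch through a sequence of growing boxes, so that the increments in Lemma~\ref{lem:level} telescope.

\begin{lemma}\label{lem:box}
Let $a,s,t,\nu$ be positive integers with $\nu s\leq K$ and $\lceil\nu/t\rceil a\leq K$. Suppose that $D\geq3$ or $t=1$, and that the family contains a batch $B^0\subseteq[a]\times[s]^{D-1}$. Then
\begin{align}
t\,d_c+Dd\geq\nu M.
\end{align}
\end{lemma}
\begin{proof}
For $1\leq j\leq\nu$, define
\begin{align*}
T^j&=\big[\lceil j/t\rceil a\big]\times[js]^{D-1},\\
B^j&=B^0+\big((\lceil j/t\rceil-1)a,\,(j-1)s,\ldots,(j-1)s\big).
\end{align*}
For $j\leq0$, let $T^j$ be the box with all sides empty. Each $B^j$ is a relabeling of $B^0$, and $B^j\subseteq T^j$.

Put $G_{D+1}(j)=g_{D+1}^{B^0}(T^j)$. For $n\leq D$, let $X_n^{j,i}$ be the box $T^i$ with its $n$th side replaced by $B^j_n$, and put $G_n(i)=g_n^{B^j}(X_n^{j,i})$. Since $|B^j_n|=|B^0_n|$, this value does not depend on $j$. Also, $G_n(0)=0$.

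Apply Lemma~\ref{lem:level} to $(B^j,T^j)$. The box $T^{j-t}$ misses every $\U_m(B^j)$. Hence the central term is at most $G_{D+1}(j)-G_{D+1}(j-t)$.

For $n\leq D$, property (P2) gives $g_n^{B^j}(T^j)=G_n(j)$. The box $X_n^{j,j-1}\subseteq T^j$ misses $\U_m(B^j)$ for every $m\notin\{1,n\}$. If $t=1$, it misses $\U_m(B^j)$ for every $m\neq n$. It therefore misses $Y_n$ when $n<D$. When $n=D$, it misses $Y_D=B^j$, because $B^j\subseteq\U_m(B^j)$ and we may take $m=2$ if $D\geq3$, or $m=1$ if $t=1$. Hence the term of server $n$ is at most $G_n(j)-G_n(j-1)$.

Summing over $j$ gives $\nu M\leq tG_{D+1}(\nu)+\sum_{n=1}^DG_n(\nu)\leq t\,d_c+Dd$.
\end{proof}

Take $a=s=\lceil\tau\rceil$, $t=1$ and $\nu=\lfloor K/s\rfloor$, and let $B^0$ be any $M$-subset of $[s]^D$. This gives the lower bound in \eqref{eq:thm1}. The bound $C\leq4\tau/K$ follows because $\lfloor x\rfloor\geq x/2$ and $\lceil x\rceil\leq2x$ for $x\geq1$. Theorem~\ref{thm1} is proved.

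\section{Proof of Theorem \ref{thm2}: Proposed Scheme 2 and Converse}\label{sec:two}
To reduce the central download, we need the dedicated servers to share work across records too. The next example shows how they can do so.

\begin{example}
Suppose that the first two attributes of four desired records are $(1,1)$, $(2,2)$, $(3,3)$ and $(4,4)$. Let $y_{kk'}$ be a masked random combination of the records with $(v_1,v_2)=(k,k')$. Let $y'_{kk'}$ be the same symbol, plus the desired record in that cell if there is one. Server 1 returns $y_{1k'}+y_{2k'}$ and $y_{3k'}+y_{4k'}$ for all $k'$. Server 2 returns $y'_{k1}+y'_{k3}$ and $y'_{k2}+y'_{k4}$ for all $k$. The user can compute the sum over the block $\{1,2\}\times\{1,3\}$ from either answer, and the two results differ by the first record. The other three blocks give the other three records. The download is $4K$, compared with $8K$ for four runs of the scheme of \cite{JMM}.
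\end{example}

\subsection{Proposed Scheme 2}
\subsubsection{Query Construction}
A \emph{pair round} is specified by two distinct servers $n,m\in[D]$, an integer $r$, and maps $\phi,\psi:[K]\to[r]$. Only the restrictions of $\phi$ to $B_n$ and of $\psi$ to $B_m$ are used. The round has one slot for each $(\alpha,\beta)\in[r]^2$. This slot accepts one sub-packet of one record $u\in B$ with $(\phi(u_n),\psi(u_m))=(\alpha,\beta)$. The user forms $h$ and $h'$ as in a central round. Server $n$ receives $\phi|_{B_n}$ and $(h_v)_{v\in\U_n}$. Server $m$ receives $\psi|_{B_m}$ and $(h'_v)_{v\in\U_m}$.

\subsubsection{Answer Generation}
With independent uniform masks $S_{kk'}\in\F$, let
\begin{align}
y_{kk'}=\sum_{v:\,v_n=k,\,v_m=k'}h_v^TW_v+S_{kk'},
\end{align}
and define $y'_{kk'}$ in the same way from $h'$. The two servers return $Kr$ symbols each:
\begin{align}
\text{server $n$:}&\quad\sum_{k\in B_n:\,\phi(k)=\alpha}y_{kk'},\qquad\alpha\in[r],\ k'\in[K],\\
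\text{server $m$:}&\quad\sum_{k'\in B_m:\,\psi(k')=\beta}y'_{kk'},\qquad k\in[K],\ \beta\in[r].
\end{align}
Each server uses only records that it has opened. For $r=1$ and $M=1$, this is the pairwise cancellation of \cite{JMM}.

\paragraph{Correctness} The user knows $B_n$ and $B_m$. It can therefore sum $y_{kk'}$ over the block $(B_n\cap\phi^{-1}(\alpha))\times(B_m\cap\psi^{-1}(\beta))$ using the answer of server $n$. It can sum $y'_{kk'}$ over the same block using the answer of server $m$. The difference is the content of slot $(\alpha,\beta)$.

\paragraph{Attribute Privacy} In this section, the list of rounds and their maps $\phi,\psi$ are fixed in advance. The coefficients seen by each server are independent and uniform.

\paragraph{Database Secrecy} The argument for Scheme 1 applies to any mixture of central and pair rounds. All symbols $y_k$ and $y_{kk'}$ have separate masks, and the answers are functions of these symbols, $Q$ and $W_B$.

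\subsection{Loading the Slots}
It remains to choose rounds for which \eqref{eq:hall} holds. The next lemma shows that a set which is large compared with its projections occupies many slots of the pair rounds.

\begin{lemma}\label{lem:hash}
Let $D\geq3$, let $B'\subseteq[K]^D$ be nonempty, and put $\kappa=\max_n|B'_n|$. Let $1\leq z\leq r$ satisfy $|B'|\geq\kappa z^{D-1}$. For independent uniformly random maps $\phi,\psi:[K]\to[r]$, let $\omega_{nm}$ be the number of distinct pairs $(\phi(v_n),\psi(v_m))$ with $v\in B'$. Then
\begin{align}
\sum_{n<m}\E\,\omega_{nm}\geq\frac{z^2}{50}.
\end{align}
\end{lemma}
\begin{proof}
Put $x=z/4$. Since $|B'|\leq\kappa^D$, we have $x\leq z\leq\kappa$. Call a value of an attribute \emph{heavy} if it occurs in more than $|B'|/x$ points of $B'$. Call a pair of values of two attributes \emph{heavy} if it occurs in more than $|B'|/x^2$ points. Otherwise, the value or pair is \emph{light}. Each attribute has at most $x$ heavy values, and each pair of attributes has at most $x^2$ heavy pairs. A point $v\in B'$ is \emph{good for} $\{n,m\}$ if $v_n$, $v_m$ and $(v_n,v_m)$ are all light.

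We count the points that are good for no pair. Fix the set of coordinates in which such a point has light values. Split this set into disjoint pairs and at most one singleton. Each coordinate outside the set has at most $x$ possible values. Each of the pairs must carry a heavy pair of values, so it has at most $x^2$ possibilities. The singleton, if present, has at most $\kappa$. This gives at most $\kappa x^{D-1}$ points. Summing over the $2^D$ sets, the total is at most
\begin{align*}
2^D\kappa x^{D-1}=2^{2-D}\kappa z^{D-1}\leq|B'|/2.
\end{align*}

Now fix $n<m$. Let $\Gamma_v$ be the number of points of $B'$ that are mapped to the same pair as $v$, including $v$ itself. Then $\omega_{nm}=\sum_{v\in B'}1/\Gamma_v$. Suppose that $v$ is good for $\{n,m\}$. Separating the points according to whether they agree with $v$ in both, one, or neither of these two coordinates gives
\begin{align*}
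\E\,\Gamma_v\leq|B'|\left(\frac1{x^2}+\frac2{xr}+\frac1{r^2}\right)\leq\frac{25|B'|}{z^2}.
\end{align*}
By Jensen's inequality, $\E[1/\Gamma_v]\geq z^2/(25|B'|)$. At least $|B'|/2$ points are good for some pair, which proves the lemma.
\end{proof}

We note that $1\leq\sigma\leq M^{1/D}\leq K$, because $M\leq K^D$. Also, increasing $d$ or $d_c$ preserves achievability.

\paragraph{Load ratios $\ell\geq1$} Put $r=\lceil\sigma\rceil$. For each $n<m$, use at least $50MJ/\sigma^2$ pair rounds, in which all $r^{2K}$ choices of $(\phi,\psi)$ occur equally often. As $J\to\infty$, rounding has no effect, and these rounds cost each dedicated server a load of at most $100(D-1)KM/\sigma$. By Lemma~\ref{lem:hash}, they offer a set $B'\subseteq B$ at least
\begin{align}\label{eq:slots}
JMz^2/\sigma^2\quad\text{slots, whenever $1\leq z\leq\sigma$ and $|B'|\geq\kappa z^{D-1}$.}
\end{align}
There are two cases, according to which term attains the maximum in \eqref{eq:sigma}.

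Suppose first that $\sigma=\max\{1,(M/K)^{1/(D-1)}\}$. We use no central rounds. Take $z=\max\{1,(|B'|/K)^{1/(D-1)}\}$, which is allowed in \eqref{eq:slots} because $\kappa\leq\min\{K,|B'|\}$. For $D\geq3$, the function $w\mapsto w/\max\{1,(w/K)^{2/(D-1)}\}$ is nondecreasing. Hence $|B'|/z^2\leq M/\sigma^2$, and \eqref{eq:hall} holds.

Otherwise, $\ell<\infty$ and $\sigma^D=M/\ell$. Add $\lceil J\sigma^{D-1}\rceil$ uncompressed central rounds for each attribute. If $|B'|\leq\kappa\sigma^{D-1}$, these rounds alone offer $J|B'|$ slots. If not, take $z=\sigma$ in \eqref{eq:slots}. Again \eqref{eq:hall} holds. The added rounds cost the central server $DK\sigma^{D-1}$, and each dedicated server $K\sigma^{D-1}\leq KM/\sigma$.

In both cases, the pair $d=100DKM/\sigma$, $d_c=d/\ell$ is achievable. In the second case, this is because $d/\ell=100DK\sigma^{D-1}$. The rate is at least $\sigma/(100D(D+1)K)$.

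\paragraph{Load ratios $\ell<1$} Here $\sigma=M^{1/D}$. By \eqref{eq:pairs1}, the pair $(M,KM/\sigma)$ is achievable. Hence so is the pair $d_c=M\max\{K/\sigma,1/\ell\}$, $d=\ell d_c$. Its rate is at least $\min\{\ell,\sigma/K\}/(D+1)$. This completes the lower bound in \eqref{eq:thm2}.

Finally, $M$ independent runs of pair rounds with $r=1$, spread evenly over the pairs of servers, give $C(\infty)\geq\frac1{2K}$.

\subsection{Converse}
We apply Lemma~\ref{lem:box} to a batch that is elongated in the first attribute. Take
\begin{align*}
s=\lceil\sigma\rceil,\quad a=\min\{K,\lceil\bar\ell\sigma\rceil\},\quad
\nu=\lfloor K/s\rfloor,\quad p=\lfloor K/a\rfloor,\quad t=\lceil\nu/p\rceil,
\end{align*}
with $a=K$ if $\ell=\infty$. By \eqref{eq:sigma},
\begin{align*}
as^{D-1}\geq\min\{K\sigma^{D-1},\bar\ell\sigma^D\}\geq M,
\end{align*}
so a suitable $B^0$ exists. Since $s\leq a\leq K$, we have $1\leq p\leq\nu$. Hence $t\leq2\nu/p$ and $\lceil\nu/t\rceil a\leq pa\leq K$. The lemma gives
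\begin{align}
M\leq\frac{2d_c}{p}+\frac{Dd}{\nu}\leq\frac{4a\,d_c+2sDd}{K}.
\end{align}
Now $s\leq2\sigma$ and $a\,d_c\leq2\sigma\max\{d_c,d\}$. Therefore
\begin{align*}
KM\leq8\sigma\max\{d_c,d\}+4\sigma Dd\leq8\sigma(d_c+Dd),
\end{align*}
and $C(\ell)\leq8\sigma/K$. If $M\leq K$, we may instead take $s=1$ and $a=t=\nu=K$. This gives $Kd_c+Dd\geq KM$, and so $C(\infty)\leq1/K$.

The bound $C(\ell)\leq D\ell$ adapts the SPIR converse of \cite{SJspir,WBU}. By \eqref{eq:corr} and \eqref{eq:sec}, we have $I(W_{B^c};Q,A,W_B)=0$. Thus the conditional law of $(Q_{D+1},A_{D+1})$ given all the records depends only on $W_B$. By attribute privacy, this conditional law is the same for every $B$. Since $M<K^D$, every record lies outside some batch, so the law depends on no record. It follows that $I(W_B;A_{D+1}\mid Q)=I(W_B;A_{D+1}\mid Q_{D+1})=0$, and
\begin{align*}
ML=I(W_B;A\mid Q)\leq H(A_1,\ldots,A_D\mid Q)\leq DdL.
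\end{align*}
Hence $R\leq Dd/d_c=D\ell$. Theorem~\ref{thm2} is proved.

\section{Proof of Theorem \ref{thm3}: Scattered Batches}\label{sec:three}
\subsection{Achievability}
Take $J=D$. For the first pair, use one uncompressed central round for each attribute. Load sub-packet $n$ of all $M$ records in the round for attribute $n$. Their slots are distinct because the batch is scattered. This achieves $(M/D,K)$.

For the second pair, let $r=\lceil\sqrt M\rceil$. Retrieve sub-packet $n$ of all records in one pair round between servers $n$ and $m=(n\bmod D)+1$. For each round, the user draws a fresh, uniformly random injection $\iota:B\to[r]^2$, and defines the maps by $\iota(u)=(\phi(u_n),\psi(u_m))$. They are well defined on $B_n$ and $B_m$ because $B$ is scattered, and the $M$ records occupy distinct slots. The map $\phi|_{B_n}$ is distributed as the first component of a uniform injection $B_n\to[r]^2$. Its law therefore depends only on $B_n$, and the same holds for $\psi|_{B_m}$ and $B_m$. Thus attribute privacy holds, and correctness and secrecy are unchanged. Every server takes part in two rounds, so $(2Kr/D,0)$ is achievable.

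\subsection{Converse}
Lemma~\ref{lem:box}, with $a=s=M$, $t=1$ and a diagonal batch, gives $C_{\rm sc}\leq1/\lfloor K/M\rfloor\leq M/(K-M)$. The rest of \eqref{eq:thm3cap} follows from the two achievable pairs and \eqref{eq:thm3}, which we now prove.

The idea is to set aside about $\sqrt M$ verified values of each attribute. The other dedicated servers can supply little information about the records carrying these values. Yet, once these records are unknown, they hide nearly everything that a server could say about a desired record.

Fix $B=\{(k,\ldots,k):k\in[M]\}$, and drop the superscript $B$. Let $\rho=\lceil\sqrt M\rceil-1$. Then $\rho<\sqrt M\leq\rho+1\leq M$ and $\rho\leq M/2$. By Bertrand's postulate, there is a prime $p$ with $K/4<p\leq K/2$. For an integer $a$ with $p-1\leq a\leq K-M$, define three disjoint sets of values:
\begin{align*}
V_0=\{M+1,\ldots,M+a\},\qquad V_1=[\rho],\qquad V_2=[M]\setminus[\rho].
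\end{align*}
Define also the following pairwise disjoint sets of records, for $n\in[D]$:
\begin{align*}
B'&=\{(k,\ldots,k):k\in V_2\},\qquad E_{D+1}=V_0^D,\\
E_n&=\{v:v_n\in[M],\text{ all other coordinates lie in }V_0\},\\
P_n&=\{v:v_n\in V_1,\text{ one other coordinate lies in }V_2,\text{ the rest lie in }V_0\}.
\end{align*}
Let $P=\bigcup_nP_n$, and let $T$ be the union of all these sets.

\begin{lemma}\label{lem:split}
With this notation,
\begin{align}\label{eq:split}
M-\rho\leq g_{D+1}(T\mid E_{D+1})+\sum_{n=1}^D\big[g_n(P\setminus P_n\mid E_n)+g_n(B'\mid E_n\cup P)\big].
\end{align}
\end{lemma}
\begin{proof}
Let $Z=(Q,S,W_{T^c})$, $Z'=(Z,W_{B'})$ and $\tilde A=(A_1,\ldots,A_D)$. Given $Z$, the pair $(W_{B'},\tilde A)$ is a function of $W_{T\setminus E_{D+1}}$. As in Lemma~\ref{lem:level},
\begin{align}\label{eq:s1}
(M-\rho)L\leq f_{D+1}(T\mid E_{D+1})+H(\tilde A\mid Z)-H(\tilde A\mid Z').
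\end{align}
Within $T$, server $n\leq D$ opens only records in $E_n\cup P\cup B'$. Therefore
\begin{align}\label{eq:s2}
H(\tilde A\mid Z)\leq\sum_{n=1}^Df_n(E_n\cup P\cup B').
\end{align}
Given $(Z',W_P)$, the answer $A_n$ is a function of $W_{E_n}$, so the dedicated answers are conditionally independent. The blocks $W_{P_1},\ldots,W_{P_D}$ are also independent given $Z'$. These two facts give
\begin{align}
H(\tilde A\mid Z')&=H(\tilde A\mid Z',W_P)+I(\tilde A;W_P\mid Z')\notag\\
&\geq\sum_{n=1}^D\big[H(A_n\mid Z',W_P)+I(A_n;W_{P_n}\mid Z')\big]\notag\\
&=\sum_{n=1}^D\big[f_n(E_n)+f_n(E_n\cup P)-f_n(E_n\cup(P\setminus P_n))\big].\label{eq:s3}
\end{align}
Substitute \eqref{eq:s2} and \eqref{eq:s3} into \eqref{eq:s1}. The same argument applies after any relabeling of all the sets, and averaging gives \eqref{eq:split}.
\end{proof}

\begin{lemma}\label{lem:twin}
For every $n\in[D]$ and $u\in B'$, we have $g_n(\{u\}\mid E_n\cup P_n)\leq\frac{d}{(\rho+1)p}$.
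\end{lemma}
\begin{proof}
We write the proof for $n=1$; the other cases follow by renumbering the coordinates. Identify the residues modulo $p$ with $[p]$, and let
\begin{align*}
\mathcal Z=\{(i,\,x+2i,\,x+3i,\ldots,x+Di):i\in[\rho+1],\ x\in[p]\},
\end{align*}
where coordinates $2,\ldots,D$ are reduced modulo $p$. This set has $(\rho+1)p$ points. Distinct points with the same first coordinate differ in every other coordinate. Points with different first coordinates agree in at most one coordinate. Indeed, agreement in coordinate $m$ means $x-x'\equiv m(i'-i)\pmod p$, and both $\rho$ and $D$ are smaller than the prime $p$.

Let $u=(k,\ldots,k)$ and $w\in\mathcal Z$. Choose a relabeling $\pi$ such that $\pi w=u$ and
\begin{align*}
\pi_1([M])=[M],\qquad\pi_1([\rho+1]\setminus\{w_1\})=V_1,\qquad\pi_m([p]\setminus\{w_m\})\subseteq V_0\quad(m\geq2).
\end{align*}
This is possible because $k\in V_2$ and $|V_0|\geq p-1$. Consider another point of $\mathcal Z$. If it agrees with $w$ in none of the coordinates $2,\ldots,D$, it is mapped into $E_1$. Otherwise, it agrees in exactly one of them and has a different first coordinate, so it is mapped into $P_1$. Submodularity, (P3) and (P4) now give
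\begin{align*}
g_1(\{u\}\mid E_1\cup P_1)\leq g_1\big(\{\pi w\}\mid\pi(\mathcal Z\setminus\{w\})\big)=g_1(\{w\}\mid\mathcal Z\setminus\{w\}).
\end{align*}
By submodularity again, the sum of the right side over $w\in\mathcal Z$ is at most $g_1(\mathcal Z)\leq d$.
\end{proof}

We now bound the three kinds of terms in \eqref{eq:split}. Let $F_{D+1}(b)$ be the value of $g_{D+1}$ on a box with all sides of size $b$. For $n\leq D$, let $F_n(b)$ be the value of $g_n$ on a box with $n$th side $[M]$ and all other sides of size $b$.

Since $T\subseteq(V_0\cup[M])^D$, the central term is at most $F_{D+1}(a+M)-F_{D+1}(a)$. A point of $P\setminus P_n$ that lies in $\U_n$ has all its other coordinates in $V_0\cup V_1$. Hence $g_n(P\setminus P_n\mid E_n)\leq F_n(a+\rho)-F_n(a)$ by (P2). Finally, submodularity and Lemma~\ref{lem:twin} give $g_n(B'\mid E_n\cup P)\leq(M-\rho)d/((\rho+1)p)$. Altogether,
\begin{align}
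M-\rho\leq F_{D+1}(a+M)-F_{D+1}(a)+\sum_{n=1}^D\big[F_n(a+\rho)-F_n(a)\big]+\frac{(M-\rho)Dd}{(\rho+1)p}.
\end{align}
Average this over the $K-M-p+2\geq K/4$ admissible values of $a$. Summed over $a$, the central differences telescope to at most $Md_c$, and those of each dedicated server to at most $\rho d$. Since $p>K/4$,
\begin{align}
M-\rho\leq\frac4K\left(Md_c+\rho Dd+\frac{(M-\rho)Dd}{\rho+1}\right).
\end{align}
Divide by $M-\rho\geq M/2$ and use $\rho<\sqrt M\leq\rho+1$. This gives \eqref{eq:thm3} and completes the proof of Theorem~\ref{thm3}.

\section{Conclusion}\label{sec:end}
Batch retrieval raises the HetDAPAC capacity to the order $M^{1/D}/K$, and no scheme does better over all batches. It also changes the value of the central server. For $D\geq3$ and $M\leq K$, that server improves the capacity by a factor of order $M^{1/D}$. For scattered batches with $M,D\leq K/4$, it improves the capacity by a factor of order $\sqrt M$.

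We have not found the exact capacities. The bounds on the rate--load ratio trade-off differ by a factor $O(D^2)$, and they do not cover $D=2$. Scheme 2 also uses a sub-packetization exponential in $K$, which we have not tried to reduce. Finally, our user knows the whole batch and assigns the slots accordingly. It is open whether the same gain is available to separate users who share one central broadcast but hide their attributes from each other.

\begin{thebibliography}{99}
\bibitem{SW} A.~Sahai and B.~Waters. Fuzzy identity-based encryption. In \emph{EUROCRYPT}, 2005.
\bibitem{Chase} M.~Chase. Multi-authority attribute based encryption. In \emph{Theory of Cryptography Conference}, 2007.
\bibitem{JMM} A.~M. Jafarpisheh, M.~Mirmohseni, and M.~A. Maddah-Ali. Distributed attribute-based private access control. arXiv:2202.04696, 2022.
\bibitem{MU} S.~Meel and S.~Ulukus. HetDAPAC: Leveraging attribute heterogeneity in distributed attribute-based private access control. arXiv:2511.11549, 2025. Conference version: arXiv:2401.13653.
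\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{Journal of the ACM}, 45(6), 1998.
\bibitem{SJpir} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. \emph{IEEE Transactions on Information Theory}, 63(7), 2017.
\bibitem{BU} K.~Banawan and S.~Ulukus. Multi-message private information retrieval: Capacity results and near-optimal schemes. \emph{IEEE Transactions on Information Theory}, 64(10), 2018.
\bibitem{GIKM} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{Journal of Computer and System Sciences}, 60(3), 2000.
\bibitem{SJspir} H.~Sun and S.~A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Transactions on Information Theory}, 65(1), 2019.
\bibitem{WBU} Z.~Wang, K.~Banawan, and S.~Ulukus. Private set intersection: A multi-message symmetric private information retrieval perspective. arXiv:1912.13501.
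\bibitem{IH} M.~Issa and A.~Heidarzadeh. Secure and private structured-subset retrieval: Fundamental limits and achievable schemes. arXiv:2605.09368, 2026.
\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Batch codes and their applications. In \emph{ACM Symposium on Theory of Computing}, 2004.
\bibitem{PSW} M.~B. Paterson, D.~R. Stinson, and R.~Wei. Combinatorial batch codes. \emph{Advances in Mathematics of Communications}, 3(1), 2009.
\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol. Index coding with side information. \emph{IEEE Transactions on Information Theory}, 57(3), 2011.
\end{thebibliography}
\end{document}
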